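# One Adversary, Many Tasks: Optimal Rates and a Sharp Hardness Threshold for Distributionally Robust Multi-task Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one regression task, distributionally robust optimization (DRO) over a Wasserstein ball with squared $\ell_\infty$ cost gives the square-root Lasso. We study $q$ tasks that share $p$ predictors, $n$ observations and one adversary. Minimizing the worst-case risk over this ball has approximation threshold $\pi/2$: a semidefinite program attains this factor, and no polynomial-time algorithm finds an estimator within a smaller one unless P = NP. A larger, coordinatewise ball gives the same estimator when $q=1$ and is tractable for every $q$. Its estimator adapts to the dependence between tasks. Suppose that the tasks share $s$ active predictors, the design satisfies a sparse Riesz condition, the noise is Gaussian and $n\gtrsim s(q+\log p)$. Then the prediction error, whitened by the unknown task covariance, is $O(s(q+\log p)/n)$, uniformly over all positive definite covariances. For $s\le\sqrt p$ this is the minimax rate with known covariance. For large $s$, this estimator needs $n\gtrsim sq$ at every radius. We also obtain the group Lasso rate for the Wasserstein ball, under well-conditioned noise and bounded signal, and apply the results to blocks of nodes in graphical models.

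**Keywords:** Distributionally robust optimization, Multi-task learning, Dependent tasks, Gaussian graphical model, Error bounds, Hardness of approximation

## 1 Introduction

DRO replaces an empirical risk by its worst case over nearby distributions, and so derives a regularizer from a model of uncertainty. The best-known example is due to Blanchet, Kang and Murthy (2019). For a single regression, a Wasserstein ball yields the square-root Lasso. That estimator is tractable and rate-optimal, and its tuning does not involve the noise level.

Shen, Ji, Li, Yang and Shi (2026) proposed to extend this to multi-task learning, with Gaussian graphical models (GGMs) in view. They identified two gaps: Wasserstein regression had not been developed for dependent tasks, and the oracle inequalities of Lounici et al. (2011) assume independent tasks. Their reformulation, however, lets each task face its own perturbation of the data, and their bounds for the robust estimator stop short of the multi-task rate. It remains to understand a single ambiguity set around the joint distribution.

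A small example shows why dependence matters. Let two tasks have nearly the same noise, so that their difference is nearly noiseless. A good estimator should learn this difference very accurately. The natural loss is therefore the prediction error whitened by the task covariance. With one active predictor and an orthogonal design, the group Lasso can have whitened error of order $p/n$ at every tuning (Remark 2). The optimal order is $(\log p)/n$.

We ask three questions. (i) What problem results when all tasks share one adversary? (ii) At what rate does it learn dependent tasks? (iii) Can it be solved efficiently? Our contributions are as follows.

- **The estimator.** The single-task ball has two natural multi-task extensions. For the coordinatewise one we give an exact semidefinite form and a simple dual (Proposition 1).
- **Statistical theory.** Under a sparse Riesz condition and $n\gtrsim s(q+\log p)$, this estimator attains the whitened rate $s(q+\log p)/n$ for every nonsingular Gaussian task covariance (Theorem 1, Corollary 1). Its sparsity bound needs only symmetric noise and a bounded design. Theorem 2 shows that the estimator needs $n\gtrsim sq$ when $s$ is large. Theorem 3 treats the Wasserstein ball for well-conditioned noise and bounded signal.
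- **Computational limits.** For the Wasserstein ball, with $q$ part of the input, the best polynomial-time approximation factor for finding the estimator is $\pi/2$, unless P = NP (Theorem 4).

Section 2 reviews related work and Section 3 defines the estimators. Sections 4 and 5 state the statistical and computational results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Sparse Multi-task Estimation

For independent unit-variance tasks with a common support of size $s\le p/2$, the minimax total prediction error has order $s(q+\log(ep/s))/n$ under sparse eigenvalue conditions (Lounici et al., 2011). If the task covariance is known, whitening reduces dependent tasks to this case.

Several convex methods extend the square-root Lasso of Belloni, Chernozhukov and Wang (2011). The group square-root Lasso removes a common noise level from the tuning (Bunea, Lederer and She, 2014). Calibrated multivariate regression removes task-specific levels (Liu, Wang and Zhao, 2015). The multivariate square-root Lasso removes the whole covariance (van de Geer and Stucky, 2016; Molstad, 2022). The error bounds known to us for these methods scale with the largest noise level. Converting them to the whitened loss costs a factor that grows with the condition number of the task covariance. Theorem 1 has no such factor. Its count of selected predictors follows the approach of Zhang and Huang (2008).

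### 2.2 Distributionally Robust Regression

Xu, Caramanis and Mannor (2010) obtained the square-root Lasso from perturbations bounded separately in each column of the design. Our coordinatewise ball is the distributional version of their uncertainty set. Bertsimas and Copenhaver (2018) showed that equivalences between robustness and penalization can fail in matrix regression. Chen and Paschalidis (2020) gave norm-penalized relaxations of multi-output Wasserstein regression.

### 2.3 Distributionally Robust Estimators for GGMs

Wang, Xu and Zhou (2022) observed that robust nodewise regressions do not decouple, and gave a factor-2 relaxation for the Euclidean cost. Xie (2026) noted that the inner problem for $\ell_\infty$ perturbations of the Gaussian likelihood is NP-hard, and analyzed a surrogate.

The decoupled formula in Proposition 1 of Shen et al. (2026) is an upper bound and not an identity. For example, take the identity precision matrix, the squared Euclidean cost and $p$ standardized variables. The worst-case average loss is $(1+\sqrt{\delta/p})^2$, whereas the formula gives $(1+\sqrt\delta)^2$.

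## 3 Methodology

### 3.1 Model Overview

We observe
$$Y=XB^*+E,\qquad X\in\mathbb R^{n\times p},\quad B^*\in\mathbb R^{p\times q},\quad p\ge2 .$$
Write $x_k,y_k,\varepsilon_k$ for the rows of $X,Y,E$, $X_j$ for the columns of $X$, and $B_j$ for the rows of $B$. All are treated as column vectors. The set $S=\{j:B^*_j\ne0\}$ has at most $s$ elements, where $s\ge1$.

The Euclidean norm is $|\cdot|$, and $P_M$ is the projection onto the column space of $M$. We put
$$\|B\|_{2,1}=\sum_j|B_j|,\qquad \|B\|_{2\to1}=\max_{|z|=1}\|Bz\|_1=\max_{\chi\in\{\pm1\}^p}|B^\top\chi|\ \ge\|B\|_F .$$

### 3.2 One Adversary for All Tasks

Let $(x,y)$ follow the empirical distribution. The adversary chooses a random vector $\Delta\in\mathbb R^p$, jointly distributed with $(x,y)$. For a radius $\delta>0$ define
$$V_W(B)=\sup\Big\{\mathbb E|y-B^\top(x-\Delta)|^2:\ \mathbb E\max_j\Delta_j^2\le\delta\Big\},$$
$$V_C(B)=\sup\Big\{\mathbb E|y-B^\top(x-\Delta)|^2:\ \max_j\mathbb E\Delta_j^2\le\delta\Big\}.$$
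The first is the worst-case risk over the *Wasserstein ball* with cost $\|x-x'\|_\infty^2$ on the predictors. The second uses the larger *coordinatewise ball*. For $q=1$ both equal $(|Y-XB|/\sqrt n+\sqrt\delta\|B\|_1)^2$.

### 3.3 The Proposed Estimator

We propose $\hat B\in\arg\min_BV_C(B)$.

**Proposition 1.** *Let $R=Y-XB$ and $F=\binom{R}{B}$.*

*(i) (Semidefinite Form).*
$$nV_C(B)=\min\{\operatorname{tr}\Theta+n\delta\operatorname{tr}D:\ \Theta\text{ symmetric},\ D\text{ diagonal},\ FF^\top\preceq\operatorname{diag}(\Theta,D)\}.$$

*(ii) (Dual Form).*
$$n\min_BV_C(B)=\max\{\operatorname{tr}(Y^\top\Pi Y):\ 0\preceq\Pi\preceq I_n,\ X_j^\top\Pi X_j\le n\delta\text{ for all }j\}.$$

*(iii) (Comparison).*
$$\tfrac1n\|R\|_F^2+\delta\|B\|_{2\to1}^2\le V_W(B)\le V_C(B)\le(1+\pi/2)V_W(B),$$
*with equality on the left when $R=0$.*

By (iii), minimizers exist. By (i) and a Schur complement, computing $\hat B$ is a semidefinite program. Part (ii) says that the adversary hides from the predictors as much of the response as it can, spending at most $n\delta$ on each predictor.

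## 4 Statistical Properties

### 4.1 The Coordinatewise Ball

**Assumption 1** (Sparse Riesz condition of order $m$). For every set $T$ with $|T|\le m$, the eigenvalues of $X_T^\top X_T/n$ lie in $[\phi_-,\phi_+]$, where $\phi_->0$. Put $\kappa=\phi_+/\phi_-$.

**Assumption 2** (Noise). $E$ has rank $q$. Put $\Omega_n=E^\top E/n$ and $\lambda^2=\max_j|P_EX_j|^2/n$.

The number $\lambda$ depends on $E$ only through its column space. It is therefore unchanged by any invertible mixing of the tasks. The main theorem is deterministic.

**Theorem 1.** *Suppose that Assumption 1 holds with $m=\lceil11\kappa s\rceil$, that Assumption 2 holds, and that*
$$24\kappa\lambda^2\le\delta\le\frac{\phi_-}{16s}.$$
*Then every minimizer $\hat B$ of $V_C$ satisfies the following.*

*(i) (Sparsity). $\hat B$ has at most $9\kappa s$ nonzero rows.*

*(ii) (Whitened Error Bound).*
$$\phi_-\|(\hat B-B^*)\Omega_n^{-1/2}\|_F^2\le\frac1n\|X(\hat B-B^*)\Omega_n^{-1/2}\|_F^2\le\frac{16s\delta}{\phi_-}.$$

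*(iii) (Task Covariance). With $\hat\Omega=(Y-X\hat B)^\top(Y-X\hat B)/n$ and $w=\sqrt{s\delta/\phi_-}$,*
$$(1-2w)^2\hat\Omega\preceq\Omega_n\preceq(1+2w)^2\hat\Omega .$$

**Corollary 1.** *Let $X$ be fixed and satisfy Assumption 1 with $m=\lceil11\kappa s\rceil$. There is an absolute constant $C$ such that each statement below holds with probability at least $1-2/p$, provided its radius satisfies $\delta\le\phi_-/(16s)$.*

*(i) (Gaussian Noise). Let the $\varepsilon_k$ be independent $\mathcal N(0,\Omega)$, for any $\Omega\succ0$, and let $\delta=C\kappa\phi_+(q+\log p)/n$. Then the conclusions of Theorem 1 hold, and*
$$\frac1n\|X(\hat B-B^*)\Omega^{-1/2}\|_F^2\le64C\kappa^2\,\frac{s(q+\log p)}n .$$

*(ii) (Symmetric Noise). Let the $\varepsilon_k$ be independent and symmetric about zero, with $E$ of rank $q$ almost surely. Let $|X_{kj}|\le M$ and $\delta=C\kappa M^2(q+\log p)/n$. Then the conclusions of Theorem 1 hold.*

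**Remark 1.** For bounded $\kappa$ and $s\le\sqrt p$, part (i) matches the minimax rate for known $\Omega$. Neither the radius nor the sample size condition involves $\Omega$ or the size of $B^*$. Each combination $v$ of the tasks is learned at its own noise level $v^\top\Omega v$. Part (ii) needs no moments, so the sparsity bound survives Cauchy noise. The error is then measured against $\Omega_n$, which can be large.

**Remark 2.** The group Lasso has no such bound. Let $X^\top X=nI_p$, $q=2$ and $\Omega=\operatorname{diag}(1,p^{-2})$, with the single nonzero row $B_1^*=(0,1)^\top$. The group Lasso returns $(1-\theta/|z_j|)_+z_j$, where $z_j$ is row $j$ of $X^\top Y/n$. With probability tending to one as $p\to\infty$, both of the following hold.

- If $\theta\le1/(2\sqrt n)$, at least $p/4$ null rows have first coordinate of modulus at least $1/(2\sqrt n)$.
- If $\theta>1/(2\sqrt n)$, the second coordinate of row 1 is wrong by at least $1/(8\sqrt n)$.

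So the whitened error is at least $p/(16n)$ for every $\theta$. Rotating the tasks by $45^\circ$ gives the example in the Introduction.

The requirement $n\gtrsim sq$ in Corollary 1 is a real cost of sharing the adversary.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $X$ and $E$ have independent $\mathcal N(0,1)$ entries, with $s\ge C$, $p\ge16n$ and $Cs\log p\le n\le sq/C$. There is a matrix $B^*$ with $s$ nonzero rows such that, with probability at least $1-C/p$, for every $\delta>0$ and every minimizer $\hat B$ of $V_C$,*
$$\tfrac1n\|X(\hat B-B^*)\|_F^2\ge q/4 .$$

### 4.2 The Wasserstein Ball

The Wasserstein risk has a tighter relaxation than $V_C$. Let $F_k$ be the matrix with row $(y_k-B^\top x_k)^\top$ stacked on top of $B$, and index its rows by $0,\dots,p$. Define
$$V_S(B)=\max\Big\{\frac1n\sum_k\langle F_kF_k^\top,Z_k\rangle:\ Z_k\succeq0,\ (Z_k)_{00}=1,\ \max_{j\ge1}(Z_k)_{jj}\le\delta_k,\ \frac1n\sum_k\delta_k\le\delta\Big\}.$$
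Taking $Z_k$ to be the second moment of $(1,\Delta)$ given observation $k$ shows that $V_W\le V_S$.

**Theorem 3.** *Fix $\omega\ge1$. Let the $\varepsilon_k$ be independent $\mathcal N(0,\Omega)$ with $\omega^{-1}\sigma^2I\preceq\Omega\preceq\sigma^2I$, and let $\|B^*\|_{\rm op}\le\omega\sigma$. There are constants $C_1,C_2$, depending only on $\phi_\pm$ and $\omega$, with the following property. Suppose that the fixed design satisfies Assumption 1 with $m\ge C_2s$, that $\delta=C_1(q+\log p)/n$, and that $s\delta\le1/C_2$. Then, with probability at least $1-3/p$, every minimizer $\tilde B$ of $V_W$ or of $V_S$ satisfies*
$$\|\tilde B-B^*\|_F^2\le C_2\sigma^2s\delta .$$

Thus one $\ell_\infty$ adversary pays the selection cost $\log p$ once for all tasks, as the group Lasso does. Separate Lassos pay it $q$ times.

### 4.3 Graphical Models

Consider $n$ independent samples from a centered GGM with precision matrix $K$. Let $\mathcal G$ be a block of $q$ nodes, and suppose that at most $s$ of the other $p$ nodes have a neighbor in $\mathcal G$. Regressing the block on the other nodes gives our model with
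$$B^*=-K_{\mathcal G^c\mathcal G}K_{\mathcal G\mathcal G}^{-1},\qquad \Omega=K_{\mathcal G\mathcal G}^{-1}.$$

**Corollary 2.** *Suppose that the covariance of the nodes outside $\mathcal G$ has eigenvalues in $[1/M,M]$. There are constants $C_1,C_2$, depending only on $M$, such that if $\delta=C_1(q+\log p)/n$ and $n\ge C_2s(q+\log p)$, then with probability at least $1-3/p$, every minimizer $\hat B$ of $V_C$ selects at most $C_2s$ nodes and*
$$\|(\hat B-B^*)K_{\mathcal G\mathcal G}^{1/2}\|_F^2\le C_2\,s(q+\log p)/n .$$

The block itself may be dense and arbitrarily ill-conditioned.

## 5 Computational Complexity

Call $\tilde B$ an *$\alpha$-approximate estimator* if $V_W(\tilde B)\le\alpha\min_BV_W(B)$. The input is a rational triple $(X,Y,\delta)$.

**Theorem 4.**

*(i) (Algorithm). $V_W\le V_S\le(\pi/2)V_W$. For every fixed $\alpha>\pi/2$, an $\alpha$-approximate estimator can be found in polynomial time.*

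*(ii) (Hardness). If a deterministic polynomial-time algorithm always finds an $\alpha$-approximate estimator for some fixed $\alpha<\pi/2$, then $\mathrm P=\mathrm{NP}$.*

**Remark 3.** Hardness of approximating the *value* of $V_W$ follows from Briët, Regev and Saket (2017). That does not give (ii), because an algorithm could return a good estimator without knowing its risk, and the risk cannot then be evaluated. We combine many copies of their construction in one task space, so that any good estimator reveals something about which copy is unsatisfiable.

## 6 Discussion

The square-root Lasso is tractable, has the optimal rate, and adapts to the noise level. With one adversary for many tasks, the coordinatewise ball keeps all three properties when $n\gtrsim s(q+\log p)$. Adaptation to a noise level then becomes adaptation to the whole task covariance. The Wasserstein ball loses exact tractability, although its relaxation keeps the group Lasso rate under the conditions of Theorem 3.

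All our results concern tasks with a common design. They do not cover contaminated predictors, or the joint nodewise problem in which each variable is both a response and a predictor. It is also open how far below $sq$ the sample size can fall for other polynomial-time estimators that attain the whitened rate.

## Appendix A. Proof of Proposition 1 and Optimality Conditions

We use the theorem of Nesterov (1998): if $A\succeq0$, $Z\succeq0$ and $Z_{jj}\le1$ for all $j$, then
$$\langle A,Z\rangle\le\frac\pi2\max_{\chi_j=\pm1}\chi^\top A\chi.\tag{1}$$

**Proof of Proposition 1(i) and (iii).** Let $\Delta_{(1)}$ be the $n\times p$ matrix whose $k$th row is the mean of $\Delta$ given observation $k$. Let $\Gamma=n\mathbb E\Delta\Delta^\top$. Then $n$ times the risk equals $\langle FF^\top,Z\rangle$, where
$$Z=\begin{pmatrix}I_n&\Delta_{(1)}\\ \Delta_{(1)}^\top&\Gamma\end{pmatrix}\succeq0,\qquad\Gamma_{jj}\le n\delta.\tag{2}$$
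Every such $Z$ arises, by adding independent centered noise to the conditional means. This program is strictly feasible, and (i) is its dual.

For (iii), take $\Delta=\pm\sqrt\delta\chi$ with an independent random sign. This gives the first inequality, which is clearly an equality when $R=0$. The second inequality is an inclusion of balls. By Minkowski's inequality and (1),
$$V_C(B)^{1/2}\le\|R\|_F/\sqrt n+\sqrt{\pi\delta/2}\,\|B\|_{2\to1}.$$
Cauchy–Schwarz gives the third. ∎

Write $\mathcal A(R)=\{j:|P_RX_j|^2\ge n\delta\}$.

**Lemma 1.** *Let $B$ minimize $V_C$ among matrices whose nonzero rows lie in $T$, and let $R=Y-XB$.*

*(a) $|P_RX_j|^2\le n\delta$ for all $j\in T$.*

*(b) If $R$ has rank $q$ and $B_j\neq0$, then $j\in\mathcal A(R)$ and $X_j^\top R(R^\top R)^{-1}B_j\ge0$.*

*(c) If $R$ has rank $q$ and $|P_RX_j|^2\le n\delta$ for all $j\le p$, then $B$ is a global minimizer, and every global minimizer has its nonzero rows in $\mathcal A(R)$.*

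**Proof.** Append $n+p$ zero rows to $X$, $Y$, $R$ and $I_n$, and call the last matrix $J$. The feasible $Z$ in (2) are the Gram matrices of $[J,\Delta]$, where $\Delta$ is now a matrix with columns $|\Delta_j|^2\le n\delta$. The payoff is $\|Y-(X-\Delta)B\|_F^2$.

The payoff is convex in $B$ and linear in $Z$, and $Z$ ranges over a compact convex set. By the minimax theorem, some $\Delta$ forms a saddle point with $B$. Put $\tilde R=R+\Delta B$. The normal equations for $B$ are
$$(X_j-\Delta_j)^\top\tilde R=0,\qquad j\in T.\tag{3}$$

Let $(\Theta,D)$ be optimal in Proposition 1(i), with $D=\operatorname{diag}(d_j)\succeq BB^\top$. Complementary slackness gives $[J,\Delta](\operatorname{diag}(\Theta,D)-FF^\top)=0$. Its second block reads $\Delta D=\tilde RB^\top$. If $B_j\ne0$, then $d_j>0$, so
$$\Delta_j=\tilde RB_j/d_j,\qquad|\Delta_j|^2=n\delta.\tag{4}$$
Let $\Psi=\sum_{j:B_j\ne0}B_jB_j^\top/d_j$. Since $D\succeq BB^\top$, we have $\Psi\preceq I$. By (4), $\Delta B=\tilde R\Psi$, and hence
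$$R=\tilde R(I-\Psi).$$
So (3) gives $P_RX_j=P_R\Delta_j$ for $j\in T$, which proves (a).

If $R$ has rank $q$, then $I-\Psi\succ0$, and $R$ and $\tilde R$ have the same column space. For $B_j\ne0$, (4) gives
$$P_RX_j=\Delta_j=R(I-\Psi)^{-1}B_j/d_j .$$
Thus $j\in\mathcal A(R)$, and $X_j^\top R(R^\top R)^{-1}B_j=B_j^\top(I-\Psi)^{-1}B_j/d_j\ge0$. This proves (b).

For (c), the matrix $\Delta'=P_RX$ is feasible and satisfies $\Delta'B=\Delta B$. It also satisfies (3) for every $j$. So for every $B'$,
$$nV_C(B')\ge\|Y-(X-\Delta')B'\|_F^2\ge\|\tilde R\|_F^2=nV_C(B).$$
If $B_j'\ne0$ for some $j\notin\mathcal A(R)$, add to $\Delta'_j$ a small vector supported on the appended rows. This strictly increases the payoff, so the first inequality is strict. ∎

**Proof of Proposition 1(ii).** A feasible $\Pi$ is the upper-left block of an orthogonal projection $\tilde\Pi$ on the padded space. Then $\Delta=\tilde\Pi X$ is feasible, and for every $B$ the payoff is at least $\|\tilde\Pi Y\|_F^2=\operatorname{tr}(Y^\top\Pi Y)$.

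Conversely, take the saddle point with $T=\{1,\dots,p\}$ and put $\tilde\Pi=P_{\tilde R}$. By (3), $\tilde\Pi X_j=\tilde\Pi\Delta_j$ and $\tilde\Pi Y=\tilde R$. So the upper-left block of $\tilde\Pi$ is feasible and attains equality. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Write $P_T=P_{X_T}$ and $U=E(E^\top E)^{-1/2}$. Note that $w\le1/4$ and $m\le12\kappa s$. For $|T|\le m$,
$$\|P_TU\|_F^2\le\frac{\|X_T^\top U\|_F^2}{n\phi_-}\le\frac{m\lambda^2}{\phi_-}\le\frac{w^2}2.\tag{5}$$

*Step 1: error of a restricted minimizer.* Let $T\supseteq S$ with $|T|\le m$, and let $B$ minimize $V_C$ on $T$. Put $H=B-B^*$, so that $R=E-XH$. By (5),
$$R^\top R\succeq R^\top(I-P_T)R=E^\top(I-P_T)E\succeq\tfrac12E^\top E .$$
So $R$ has rank $q$, and $G=(R^\top R)^{-1}\preceq2(E^\top E)^{-1}$. By (5) again,
$$\|P_{T'}EG^{1/2}\|_F\le w\qquad\text{for all }|T'|\le m.\tag{6}$$

Let $a=\|XHG^{1/2}\|_F$ and consider
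$$\langle XHG^{1/2},RG^{1/2}\rangle=\sum_jX_j^\top RGH_j .$$
For $j\notin S$ we have $H_j=B_j$, so the term is nonnegative by Lemma 1(b). For $j\in S$, Lemma 1(a) bounds its modulus by $|P_RX_j|\,|G^{1/2}H_j|\le\sqrt{n\delta}\,|G^{1/2}H_j|$. The sum is therefore at least
$$-\sqrt{ns\delta}\,\|HG^{1/2}\|_F\ge-wa .$$
Since $R=E-XH$, (6) shows that the sum is at most $wa-a^2$. Hence
$$a\le2w.\tag{7}$$

*Step 2: its sparsity.* If $T'\subseteq\mathcal A(R)$ and $|T'|\le m$, then (6) and (7) give
$$n\delta|T'|\le\|X_{T'}^\top RG^{1/2}\|_F^2\le n\phi_+\|P_{T'}RG^{1/2}\|_F^2\le9n\phi_+w^2 .$$
So $|T'|\le9\kappa s<m$. It follows that $|\mathcal A(R)|\le9\kappa s$.

*Step 3: removing the restriction.* Among all $T\supseteq S$ with $|T|\le m$, choose one with the smallest restricted minimum, attained at $B$. By Lemma 1(b), the nonzero rows of $B$ lie in $T_0=S\cup\mathcal A(R)$. Also $|T_0|\le10\kappa s\le m-1$. So $B$ is a restricted minimizer on $T_0\cup\{j\}$ for every $j$.

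Lemma 1(a) now gives $|P_RX_j|^2\le n\delta$ for all $j$. By Lemma 1(c), every global minimizer $\hat B$ has its nonzero rows in $\mathcal A(R)$. This proves (i), and shows that Step 1 applies to $\hat B$ with $T=T_0$.

*Step 4: changing the normalization.* Define $H,R,G,a$ from $\hat B$. The matrix $RG^{1/2}$ has orthonormal columns, and $EG^{1/2}=RG^{1/2}+XHG^{1/2}$. By (7), the singular values of $EG^{1/2}$ lie in $[1-2w,1+2w]$. This is (iii). It implies $(E^\top E)^{-1}\preceq4G$, so
$$\tfrac1n\|XH\Omega_n^{-1/2}\|_F^2\le4a^2\le16w^2 .$$
Assumption 1 gives the remaining inequality in (ii). ∎

**Remark 4.** This proof uses the objective only through Lemma 1. That lemma also holds for $\|Y-XB\|_*/\sqrt n+\sqrt\delta\|B\|_{2,1}$, where $\|\cdot\|_*$ is the nuclear norm, whenever $R$ has rank $q$. Indeed, its optimality conditions say that $G^{1/2}R^\top X_j/\sqrt{n\delta}$ is a subgradient of $|\cdot|$ at $B_j$. So Theorem 1 also holds for the multivariate square-root Lasso with a group penalty.

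### B.2 Proofs of Corollaries 1 and 2

For Gaussian noise, $E_0=E\Omega^{-1/2}$ has independent standard entries. The upper bound on $\delta$ forces $n\ge16C(q+\log p)$. Standard Gaussian bounds give, with probability at least $1-2/p$,
$$\tfrac14\Omega\preceq\Omega_n\preceq4\Omega,\qquad\max_j|E_0^\top X_j|^2\le5n\phi_+(q+\log p).\tag{8}$$
Then $\lambda^2\le20\phi_+(q+\log p)/n$. Theorem 1 applies when $C\ge480$, and $\Omega^{-1}\preceq4\Omega_n^{-1}$ gives Corollary 1(i).

For symmetric noise, condition on the rows of $E$ up to sign. Then $|P_EX_j|=|\sum_k\chi_kX_{kj}u_k|$, where the $\chi_k$ are independent signs and the $u_k$ are the rows of a fixed matrix with orthonormal columns. This function of $\chi$ is convex and $M$-Lipschitz, with second moment at most $M^2q$. Talagrand's convex concentration inequality and a union bound give $\lambda^2\le C'M^2(q+\log p)/n$ with probability at least $1-2/p$. This proves Corollary 1(ii).

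In Corollary 2 the noise is independent of the design. If $n\ge C'm\log p$, a union bound over supports gives Assumption 1 with $\phi_-=1/(4M)$ and $\phi_+=4M$, with probability at least $1-1/p$. Apply Corollary 1(i) conditionally on $X$. ∎

### B.3 Proof of Theorem 2

Let $|S|=s$, $L=10\sqrt q$ and $B^*=L\mathbf 1_Se_1^\top$. With probability at least $1-C/p$, standard Gaussian bounds give
$$0.9s\le|X\mathbf 1_S|^2/n\le1.1s,\qquad\|X^\top X\mathbf 1_S\|_\infty\le2n,\qquad XX^\top\succeq(p/4)I,$$
$$nq/2\le\|E\|_F^2\le2nq,\qquad\|E\|_{\rm op}^2\le8(n+q).$$

*Case $\delta\ge32/s$.* Proposition 1(iii) gives $\delta\|\hat Be_1\|_1^2\le V_C(\hat B)\le V_C(0)\le2L^2s$. So $\|\hat Be_1\|_1\le Ls/4$, and
$$\tfrac1n\langle X\mathbf 1_S,X(B^*-\hat B)e_1\rangle\ge0.9Ls-0.5Ls .$$
By Cauchy–Schwarz the error is at least $0.16L^2s/1.1\ge q$.

*Case $\delta<32/s$.* Let $R=Y-X\hat B$. Summing Lemma 1(a) over $j$ gives $\operatorname{tr}(P_RXX^\top)\le np\delta$. So $\operatorname{rank}R\le128n/s$, and
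$$\|X(\hat B-B^*)\|_F^2\ge\|(I-P_R)E\|_F^2\ge\frac{nq}2-\frac{1024n(n+q)}s .$$
Since $(n+q)/s\le2q/C$, this is at least $nq/4$ for large $C$. ∎

### B.4 Proof of Theorem 3

Rescale so that $\sigma=1$. Let $g_k=\|B^*\varepsilon_k\|_1$, let $\bar g$ be their root mean square, and put $t_k=\sqrt\delta\,g_k/\bar g$. If $B^*=0$, put $t_k=\sqrt\delta$. Define the seminorm
$$\nu(b)=\frac1n\sum_kt_k|\varepsilon_k^\top b| .$$

*Step 1: bounds on $\nu$.* On the event (8), $\nu(b)\le2\sqrt\delta|b|$ and
$$\bar g\le2\sum_j|\Omega^{1/2}B_j^*|=\sqrt{2\pi}\,\mathbb Eg_1 .$$
Minkowski's inequality gives $\mathbb Eg_1^2\le(\pi/2)(\mathbb Eg_1)^2$. By Paley–Zygmund, $g_1\ge\mathbb Eg_1/2$ with probability at least $1/(2\pi)$. Hence, for each $b$, the event
$$\{g_1\ge\mathbb Eg_1/2,\ |\varepsilon_1^\top b|\ge|\Omega^{1/2}b|/20\}$$
has probability at least $0.11$. These events form a class of VC dimension $O(q)$. For large $C_2$, with probability at least $1-1/p$, each of them contains at least $n/20$ of the observations.

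Thus $\nu(b)\ge c_0\sqrt\delta|\Omega^{1/2}b|$ for an absolute $c_0>0$. For large $C_1$, (8) then gives $|X_j^\top Eb|/n\le\nu(b)/2$ for all $j$ and $b$.

*Step 2: basic inequality.* Both kinds of minimizer satisfy $V_W(\tilde B)\le V_S(B^*)$. In the definition of $V_S$ we have $|(Z_k)_{0j}|\le\sqrt{\delta_k}$. Since $\sum_j\nu(B_j^*)=\sqrt\delta\,\bar g$, it follows that
$$V_S(B^*)\le\tfrac1n\|E\|_F^2+2\sum_j\nu(B_j^*)+\omega^2s\delta .$$
Put $H=\tilde B-B^*$. Against $\tilde B$, perturb observation $k$ by the vector $\Delta^k$ with entries $t_k\operatorname{sign}(\varepsilon_k^\top\tilde B_j)$. With $A^2=\frac1n\sum_k|H^\top x_k-\tilde B^\top\Delta^k|^2$, this gives
$$V_W(\tilde B)\ge\tfrac1n\|E\|_F^2-\tfrac2n\sum_jX_j^\top EH_j+2\sum_j\nu(\tilde B_j)+A^2 .$$
Let $u=\sqrt{s\delta}$ and $h=\|H\|_F$. Combining the two displays with Step 1,
$$A^2+\sum_j\nu(H_j)\le4\sum_{j\in S}\nu(H_j)+\omega^2u^2\le Q:=8uh+\omega^2u^2 .$$
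So $A\le\sqrt Q$ and $\sqrt\delta\|H\|_{2,1}\le Q/c$, where $c=c_0/\sqrt\omega$.

*Step 3: conclusion.* The triangle inequality gives
$$\|XH\|_F/\sqrt n\le A+\sqrt\delta\|H\|_{2,1}+\omega u .$$
Sort the rows of $H$ by norm and split them into groups of $m$. The Frobenius norms of all groups but the first sum to at most $\|H\|_{2,1}/\sqrt m$. Hence
$$\|XH\|_F/\sqrt n\ge\sqrt{\phi_-}\,h-2\sqrt{\phi_+/m}\,\|H\|_{2,1}.$$
Together these give
$$\sqrt{\phi_-}\,h\le\sqrt Q+\omega u+\frac{8h+\omega^2u}{c}\Big(u+2\sqrt{\phi_+s/m}\Big).$$
For large $C_2$, the coefficient of $h$ in the last term is at most $\sqrt{\phi_-}/2$. Then $h\le C'(\sqrt{uh}+u)$, so $h\le C''u$, with constants depending only on $\phi_\pm$ and $\omega$. ∎

## Appendix C. Proof of Theorem 4

### C.1 The Algorithm

Take an optimal $(Z_k,\delta_k)$ for $V_S(B)$. By (1), after rescaling, there are signs $(\chi_0,\chi)$ with
$$\big|\chi_0(y_k-B^\top x_k)+\sqrt{\delta_k}B^\top\chi\big|^2\ge\tfrac2\pi\langle F_kF_k^\top,Z_k\rangle .$$
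Perturbing observation $k$ by $\chi_0\sqrt{\delta_k}\chi$ is feasible for $V_W$. So $V_S\le(\pi/2)V_W$.

The function $V_S$ is convex and is evaluated by a bounded semidefinite program. By Proposition 1(iii), its minimizers satisfy $\delta\|B\|_F^2\le\|Y\|_F^2/n$. Its minimum is at least the ridge value $\min_B\{\|Y-XB\|_F^2/n+\delta\|B\|_F^2\}$. Unless $Y=0$, this is a positive rational of polynomial length. The ellipsoid method therefore minimizes $V_S$ to any fixed relative accuracy in polynomial time. ∎

### C.2 Two Results from Complexity Theory

A *label cover* instance consists of a regular graph, a label set $\mathcal L$, and a map $\pi_{e,v}$ on $\mathcal L$ for each edge $e$ and endpoint $v$. A labeling $\ell$ satisfies $e=vv'$ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$.

**Fact 1** (Guruswami, Raghavendra, Saket and Wu, 2016). *For each $\zeta>0$ there is $t$ such that, for each $\gamma>0$, a polynomial-time map sends 3-CNF formulas to label cover instances over a fixed label set, with these properties.*

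- *If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies a $\zeta$ fraction of the edges.*
- *Each fiber of each $\pi_{e,v}$ has at most $t$ labels.*
- *For each vertex $v$, two distinct labels have the same image under $\pi_{e,v}$ for at most a $\gamma$ fraction of the edges $e$ at $v$.*
- *A set containing a fraction $\rho$ of the vertices spans at least a fraction $\rho^2/2$ of the edges.*

**Fact 2** (Beigel, Kummer and Stephan, 1995; Ogihara, 1995). *Fix $N$. Suppose that a polynomial-time algorithm, given any $N$ formulas, outputs a vector in $\{0,1\}^N$ different from their vector of satisfiability indicators. Then $\mathrm P=\mathrm{NP}$.*

Let $\tau=\sqrt{2/\pi}$. For $N=1$ the next lemma is the construction of Briët, Regev and Saket (2017), whose soundness argument we follow. The new point is that one vector $a$ serves all satisfiable formulas.

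**Lemma 2.** *Fix $\epsilon>0$ and $N$. From 3-CNF formulas $\psi_1,\dots,\psi_N$ one can compute in polynomial time rational matrices $A_1,\dots,A_N$, with a common number $q$ of columns, such that:*

*(a) there is a unit vector $a$ with $\|A_iz\|_1\ge\langle a,z\rangle$ for all $z$ and all satisfiable $\psi_i$;*

*(b) $\|A_iz\|_1\le(\tau+\epsilon)|z|$ for all $z$ and all unsatisfiable $\psi_i$.*

**Proof.** The Wasserstein form of the Berry–Esseen theorem gives an absolute constant $C_0$ such that, for uniform signs $\chi$,
$$\mathbb E|\langle b,\chi\rangle|\le\tau|b|+C_0\|b\|_\infty.\tag{9}$$
Put $\beta=\epsilon/(3C_0)$. Choose $\zeta<\beta^{12}/64$, take $t$ from Fact 1, and choose $\gamma$ with $2\gamma(16t^2/\beta^4)^2\le\beta^4/4$.

Let $\mathcal V_i$ be the vertex set of the instance for $\psi_i$. Put $M=\prod_i|\mathcal V_i|$ and
$$\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N\times\{1,\dots,M\},$$
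so that $|\mathcal V|=M^2$. Lift instance $i$ to the vertex set $\mathcal V$ and label set $\mathcal L^N$ as follows. Its edges act in coordinate $i$ and fix the other coordinates. Its maps apply $\pi_{e,v}$ to the $i$th label and keep the other labels.

The lift is regular and has the same bounds on fibers and collisions. Its graph is a disjoint union of copies of the original, so it has the spanning property by convexity. If $\psi_i$ is unsatisfiable, no labeling satisfies a $\zeta$ fraction of its edges.

Identify $\mathbb R^q$ with the families $(b_v)_{v\in\mathcal V}$, where $b_v\in\mathbb R^{\mathcal L^N}$. Let $\mathcal H_i$ be the subspace in which, for every edge $vv'$ of lift $i$, the sums of $b_v$ and $b_{v'}$ over corresponding fibers agree. Let $P_i$ be the orthogonal projection onto $\mathcal H_i$. Define $A_i$, with one row for each vertex and sign vector, by
$$\|A_iz\|_1=\frac1M\sum_{v}\mathbb E_\chi|\langle(P_iz)_v,\chi\rangle| .$$
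The label set has constant size, so $A_i$ has polynomial size.

(a) Choose a labeling $\ell_i$ of each original instance, satisfying all edges when possible. Let $a_v$ be $1/M$ times the basis vector of the label $(\ell_1(v_1),\dots,\ell_N(v_N))$. Then $|a|=1$, and $a\in\mathcal H_i$ whenever $\psi_i$ is satisfiable. Since $\mathbb E|\langle b,\chi\rangle|\ge\|b\|_\infty$, we get $\|A_iz\|_1\ge\langle a,P_iz\rangle=\langle a,z\rangle$.

(b) Suppose that $|z|=1$ and $\|A_iz\|_1>\tau+\epsilon$. Put $b=MP_iz$, so that $|b_v|^2$ has average at most 1 over $v$. By (9), $\|b_v\|_\infty$ has average at least $3\beta$.

Vertices with $\|b_v\|_\infty<\beta$ contribute at most $\beta$ to this average, and so do vertices with $|b_v|>1/\beta$. The remaining set $\mathcal V'$ therefore contains at least a fraction $\beta^2$ of the vertices. It spans at least a fraction $\beta^4/2$ of the edges.

For $v\in\mathcal V'$, call a label *visible* if its entry in $b_v$ has modulus at least $\beta/(4t)$, and *heavy* if the modulus is at least $\beta/2$. There are at most $16t^2/\beta^4$ visible labels and at most $4/\beta^4$ heavy ones. By the choice of $\gamma$, at least a fraction $\beta^4/4$ of all edges lie within $\mathcal V'$ and have both maps injective on visible labels.

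Let $vv'$ be such an edge. The fiber containing the largest entry of $b_v$ has a sum of modulus at least $3\beta/4$. So does the corresponding fiber at $v'$. That fiber has at most one visible label, and its other labels contribute at most $\beta/4$. Hence it contains a heavy label.

Give each vertex of $\mathcal V'$ a uniformly random heavy label. Each such edge is satisfied with probability at least $\beta^8/16$. So some labeling satisfies a fraction $\beta^{12}/64>\zeta$ of the edges, and $\psi_i$ is satisfiable. ∎

### C.3 Hardness of Finding the Estimator

Since $\sqrt\alpha\,\tau<1$, there is a rational $\epsilon>0$ with $\sqrt\alpha(\tau+2\epsilon)+\epsilon\le1-\epsilon$. Fix $N>3/\epsilon^4$. Given $N$ formulas, which we may take in 3-CNF, construct the matrices of Lemma 2.

A polynomial-size family of 4-wise independent signs gives, by the fourth moment inequality, a rational matrix $A_0$ with
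$$|z|/\sqrt3\le\|A_0z\|_1\le|z| .$$
Let $\bar A_i$ be $A_i$ stacked on $\epsilon A_0$. It has full column rank. Let $\mathcal B$ be the set of matrices $B$ obtained by stacking $\bar A_1Z_1,\dots,\bar A_NZ_N$, where the $Z_i$ are $q\times q$ matrices with $\sum_iZ_i=I$. For such $B$,
$$\|B\|_{2\to1}=\max_{|z|=1}\sum_i\|\bar A_iZ_iz\|_1 .$$

In terms of the blocks $B^{(i)}$ of $B$, the set $\mathcal B$ is defined by the equations $(I-\bar A_i\bar A_i^+)B^{(i)}=0$ and $\sum_i\bar A_i^+B^{(i)}=I$, where $+$ denotes the pseudoinverse. Thus $\mathcal B=\{B:X_0B=Y_0\}$ for computable rational $X_0\in\mathbb R^{n\times p}$ and $Y_0$.

Take an integer $L\ge\sqrt{np}\,\|X_0^+\|_F/\epsilon$ of polynomial length. Run the assumed algorithm on $(LX_0,LY_0)$ with $\delta=1$, obtaining $\tilde B$. Put
$$B=\tilde B-X_0^+(X_0\tilde B-Y_0)\in\mathcal B,$$
and compute its matrices $Z_i$. Output an index $i$ with $\|Z_i\|_{\rm op}<\epsilon$, or $i=1$ if there is none.

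Suppose that exactly one formula, $\psi_{i^*}$, is unsatisfiable. We show that the output is not $i^*$.

The choice $Z_{i^*}=I$, with all other $Z_i$ zero, shows that $\min V_W\le(\tau+2\epsilon)^2$. So $V_W(\tilde B)\le\alpha(\tau+2\epsilon)^2\le1$. By Proposition 1(iii), $\|X_0\tilde B-Y_0\|_F\le\sqrt n/L$ and $\|\tilde B\|_{2\to1}\le\sqrt\alpha(\tau+2\epsilon)$. Hence $\|B-\tilde B\|_{2\to1}\le\epsilon$, and
$$\sum_i\|\bar A_iZ_iz\|_1\le(1-\epsilon)|z|\qquad\text{for all }z.\tag{10}$$

First take $z=a$. By Lemma 2(a),
$$1-\epsilon\ge\sum_{i\ne i^*}\langle a,Z_ia\rangle=1-\langle a,Z_{i^*}a\rangle .$$
So $\|Z_{i^*}\|_{\rm op}\ge\epsilon$.

Next suppose that $r$ indices have $\|Z_i\|_{\rm op}\ge\epsilon$. For each of them choose a unit vector $z_i$ with $|Z_iz_i|\ge\epsilon$, and let $z$ be the sum of these vectors with independent random signs. Then $\mathbb E|z|\le\sqrt r$, and Jensen's inequality gives $\mathbb E|Z_iz|\ge\epsilon$ for each of these indices. By (10), $r\epsilon^2/\sqrt3\le\sqrt r$. Thus $r\le3/\epsilon^4<N$.

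So an index with $\|Z_i\|_{\rm op}<\epsilon$ exists, and it differs from $i^*$.

Consequently, on every input, the output $i$ rules out the pattern in which $\psi_i$ is the only unsatisfiable formula. Fact 2 gives $\mathrm P=\mathrm{NP}$. ∎
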